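# Computing markings for Gödel minimax nets faster than sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen showed that the greatest correct marking of a finite fuzzy minimax net over the Gödel structure can be computed in time $O(m+n+l\log l)$, where the net has $n$ nodes, $m$ positive edges and $l$ distinct fuzzy values. With $N=m+n$, this is $\Theta(N\log N)$ in the worst case, because the values are sorted. We give a Las Vegas algorithm with expected time $O(N(\log N)^{1/3}(\log\log N)^3)$. It only copies and compares fuzzy values, and otherwise uses a RAM with $O(\log N)$-bit words. The same bound follows for single-source bottleneck paths in directed graphs and for the values of all positions of a deterministic graphical game.

## 1. Introduction

Fuzzy minimax nets originate in [12], where they are used to compute fuzzy simulations and bisimulations. Their basic algorithmic problem is to find the greatest correct marking. For the Gödel structure, Nguyen [11] solved it in linear time when the fuzzy values are given in sorted order, and in time $O(m+n+l\log l)$ in general.

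There are two reasons to ask whether sorting is needed.

- Sorting is the only superlinear part of that algorithm, and $l$ can be of the order of $m+n$.
- The problem generalizes the directed single-source bottleneck path problem. On sparse graphs, the best published time bound we know for that special case in the comparison model is $O(m\sqrt{\log n})$ in expectation [3].

We show that the greatest correct marking of every finite net over the Gödel structure can be computed in the comparison model in expected time

$$O\big(N(\log N)^{1/3}(\log\log N)^3\big),\qquad N=m+n.$$

This improves on [11] whenever $l=\omega(N(\log\log N)^3/(\log N)^{2/3})$, and on [3] for sparse graphs. Random thresholds, connected groups and bounded local searches are taken from [3, 4, 5]. The new ingredient is to contract the edges found by the local searches, so that later searches pass through them by table lookup.

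Section 2 fixes the notation. Section 3 describes and analyzes the algorithm. Section 4 gives two applications, Section 5 reviews related work, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Fuzzy minimax nets

In the Gödel structure, $\land$ and $\lor$ are minimum and maximum on $[0,1]$. The residuum $(a\Rightarrow b)$ equals $b$ if $a>b$, and $1$ otherwise.

A *minimax net* $\langle V_{min},V_{max},E,L\rangle$ has disjoint node sets $V_{min}$ and $V_{max}$, weights $E(x,y)\in[0,1]$ for nodes $x,y$ of opposite kinds, and limits $L:V_{min}\to[0,1]$. We consider finite nets, given by lists of their positive edges. A marking $M:V_{min}\cup V_{max}\to[0,1]$ is *correct* if, for all $x\in V_{min}$ and $y\in V_{max}$,

$$M(x)\le L(x)\land\bigwedge_{z\in V_{max}}(E(z,x)\Rightarrow M(z)),\qquad M(y)\le\bigvee_{z\in V_{min}}(E(z,y)\land M(z)).\tag{1}$$

The greatest correct marking exists and satisfies (1) with equality [12]. It is therefore the greatest solution of these equations.

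### 2.2. The model and a partition lemma

Fuzzy values can only be copied and compared, at unit cost. All other work is done on a RAM with $O(\log N)$-bit words and random bits. Logarithms are binary.

The following lemma is standard (cf. [6]).

**Lemma 2.1.** *A tree with at least $\lambda$ vertices and maximum degree at most $\Delta\ge1$ can be partitioned in linear time into subtrees with between $\lambda$ and $(\Delta+1)\lambda$ vertices.*

*Proof.* Working bottom-up, detach a subtree as soon as it has at least $\lambda$ vertices. It then has at most $1+\Delta(\lambda-1)\le\Delta\lambda$. Join what remains at the root to an adjacent part. ∎

## 3. Computing the greatest correct marking

We first outline the idea. Let $\lambda\approx(\log N)^{1/3}$. We sweep from left to right through a tree of value intervals with branching $2^\lambda$ and depth $O(\lambda^2)$. Assigning an item to a child interval costs $O(\lambda)$, so we can afford only about $N$ assignments.

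Before assigning any unfinished work, we explore it for about $\lambda$ steps. It either runs out or forms connected sets, which are assigned together. Repeating the explorations at every depth would cost $N\lambda^2$. To avoid this, we contract explored edges into *blocks*, inside which propagation is a table lookup.

Contraction requires the data to be repacked, so we do it only about once in $\lambda$ levels. An edge is then explored about $\lambda$ times before it is contracted. Blocks that turn out to be too large are taken apart, but there are few of them.

### 3.1. Circuits and buckets

A *circuit* over a chain with greatest element $1$ is a directed graph, possibly cyclic, with in-degrees and out-degrees at most 2. Its vertices are *gates* and its arcs are *wires*. Each gate is one of the following:

- a constant, with no input;
- the minimum or maximum of its one or two inputs;
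- a *guard*, which has a parameter $c$ and one input $z$, and computes $c\Rightarrow z$.

Using binary trees for large in-degrees and out-degrees, we write the equations (1) as a circuit with $\Theta(m+n)$ gates. The auxiliary gates depend monotonically and acyclically on the gates that represent nodes. So it suffices to find the greatest fixed point of a circuit. From now on $N$ is the number of gates, and we assume that it exceeds a sufficiently large constant.

We treat all constants and guard parameters as distinct *keys*. They are ordered by value, then with guard parameters before constants, and then by index. We add a greatest key $\infty$, which guards now output in place of $1$.

Let $\mu$ be the greatest fixed point over the keys. It is reached by iteration from $\infty$, so each $\mu(v)$ is a constant or $\infty$. Mapping keys to their values, and $\infty$ to $1$, commutes with every gate and hence with the iteration. Thus $\mu$ yields the required fixed point.

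Every wire $e$ stores a key $W(e)$, initially $\infty$. Let $U(v)$ be the output of gate $v$ on the keys stored on its incoming wires. A wire $e=(u,v)$ is *pending* if $U(u)<W(e)$, and its *time* is then $U(u)$. *Firing* it sets $W(e):=U(u)$. By monotonicity, $\mu(u)\le U(u)\le W(e)$ always holds.

**Lemma 3.1.**

- (a) *If no wire is pending, then $U=\mu$.*
- (b) *If a firing at time $\tau$ changes a value $U(v)$, then the new value is at least $\tau$.*
- (c) *Suppose that no pending wire has time less than $a$. If $e=(u,v)$ has $U(u)\in[a,b)$ or $W(e)\in[a,b)$, then $\mu(u)\in[a,b)$.*

*Proof.* In (a), $U$ is a fixed point and $U\ge\mu$. Part (b) follows by inspecting the gate types.

In (c), clearly $\mu(u)<b$. Continue firing until no wire is pending; this terminates because stored keys decrease. By (b), all new values are at least $a$. If $\mu(u)<a$, then by (a) we must already have $U(u)=\mu(u)<a$. The hypothesis then gives $W(e)\ge a$, so $e$ is pending with time less than $a$, a contradiction. ∎

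Let $\lambda$ be the least power of two that is at least $(\log N)^{1/3}$, and put

$$\kappa=\log\log N,\quad S=\lfloor\log N/\kappa^2\rfloor,\quad Z=\lceil\log N\rceil^3,\quad D=\lceil\log(N+1)/\lambda\rceil=O(\lambda^2).$$

Sample each constant independently with probability $2^{-\lceil\kappa\rceil}$ and sort the sample, in expected time $O(N)$. The sample divides $[-\infty,\infty)$ into half-open intervals. Uniting up to $2^\lambda$ consecutive intervals, $D$ times over, gives a tree with all leaves at depth $D$. Its vertices are the *buckets*.

A wire $(u,v)$ is *native* to a bucket $B$ if $\mu(u)\in B$. A gate *meets* $B$ if it is an end of a wire native to $B$. A set of gates meets $B$ if one of its gates does. Let $N(B)$ be the number of gates that meet $B$.

The wires at a gate have at most three different tails. Hence a gate meets at most three buckets of any pairwise disjoint family. These notions are used only in the analysis.

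### 3.2. Data structures

**Packs.** A *pack* holds at most $S+1$ gates, together with the keys stored on their wires. It is *settled* if no wire with both ends in it is pending. A gate is in at most one pack, and is *loose* if it is in none. When the ends of a wire are held in different places, both places keep a copy of its key.

**Lemma 3.2.** *After $O(N)$ preprocessing, each of these operations takes time $O(\kappa)$: creating a pack, inserting or removing a gate, reading or changing a stored key, settling a pack by firing its internal wires, and finding the earliest pending wire with its tail in the pack.*

*Proof.* A pack involves $O(S)$ keys, including $\infty$. Keep them in an unsorted array, which need not be initialized. A code records the gate types, the internal wiring, the array entry carried by each gate and wire, and the order of the entries. It has $O(S\log S)=O(\log N/\kappa)$ bits.

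A new key is located by binary search. Everything else is a function of the code and $O(1)$ arguments of $O(\log S)$ bits. This includes settling, which creates no new keys. The tables for these functions have $N^{o(1)}$ entries, each computable in time polynomial in $S$. ∎

**Blocks.** We maintain a forest whose leaves are the gates. Its inner vertices are called *clumps*, and its roots are called *blocks*. We identify each vertex with the set of gates below it. Initially every gate is a block. We may create a clump whose children are at most $2\lambda$ blocks, and we may delete a clump that is a block.

**Phases and cells.** The computation consists of nested *phases*. A phase $\varphi$ handles one bucket $B_\varphi$. The *current* phase is the innermost unfinished one. The gates that a phase has loaded are its *members*. It has at most one pack for each block, and this pack holds the members in that block. A subphase may borrow members temporarily.

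The packs of a phase are partitioned into *cells*. We use the following terms.

- A cell *meets* a bucket if the block of one of its packs does.
- The *weight* of a cell is its number of packs plus its number of members.
- The *priority* of a gate, pack or cell is the least time of a pending wire whose tail it holds, or $\infty$ if there is none. A cell keeps its packs in a heap by priority.
- A *piece* of a cell is a connected component of the following graph. Its vertices are the packs of the cell, and its edges are the wires $e$ between their members with $W(e)\in B_\varphi$.

There are three basic operations in the current phase.

**Load$(v,C)$.** Take $v$ out of the pack of an older phase, if it is in one. If the block of $v$ has no pack in the current phase, create one in the cell $C$. Insert $v$ into the pack of its block and settle this pack. While some pack has $S+1$ gates, *burst* its block. This means deleting the clump and replacing the pack, within its cell, by one possibly empty pack for each child.

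**Step on a pending wire $e=(u,v)$.** In an ordinary step, $u$ is a member. If $v$ is not, call Load$(v,C)$ with the cell $C$ of $u$. Then fire $e$ if it is still pending, and settle the pack of $v$. The step is *crossing* if $u$ and $v$ were in different blocks at its start. A *plain* step, used when $u$ is loose, just makes $v$ loose and fires $e$. Plain steps count as crossing.

**Chop.** A cell of weight more than $6Z$ is divided as follows. Apply Lemma 2.1 to a spanning tree of each piece with at least $\lambda$ packs, and leave the other pieces whole. Every resulting part has weight at most $(4S+1)\lambda(S+1)\le Z$. Distribute the parts greedily into new cells of weight between $Z$ and $3Z$.

### 3.3. The algorithm

Algorithm 1 uses three subroutines, which are described after it.

```
Algorithm 1: computing the greatest correct marking
 1  build the circuit, the buckets and the tables; all gates are loose
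 2  Phase(root bucket, the tails of the pending wires)
 3  return the values U of the gates that represent nodes

Phase(B, R)                                   (starts a new phase)
 4  make the gates of R loose
 5  if B is a leaf then
 6     while some pending wire has its time in B:
          make a plain step on the earliest one
 7  else
 8     Explore(B, R), with gates as units
 9     create an empty cell C; Load(v, C) for each gate v of a
          surviving group; chop C if necessary
10     Distribute(B), each cell forming a team by itself
11     make all members loose

Visit(B, A)                                   (within the current phase)
12  Explore(B, A), with cells as units
13  if B is a leaf, or λ divides its depth, or a fresh coin
          shows heads (probability 1/λ) then
14     for each chosen proposal, create a clump from the blocks
          that contain the ends of its wires
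15     Phase(B, the tails of the pending wires with time in B)
16     delete the clumps of line 14 that still exist; Restore
17  else form teams; Distribute(B)
```

An execution of lines 14–16 is called a *restart*.

**Explore$(B,A)$.** The *units* are either gates, with plain steps, or cells, with ordinary steps. Initially each unit of $A$ forms a *group*. A group is *small* if it has at most $\lambda$ units.

There are rounds $j=0,\dots,\log\lambda$. In round $j$ we go through the groups. Each group that is small and has not been merged in this round makes one *run*, which repeats the following.

1. If no unit of the group has its priority in $B$, dissolve the group and stop.
2. Make a step on the earliest pending wire whose tail is in the group.
3. If the unit holding the head is in no group, add it to this group. If it is in another group, merge the two groups.
4. Chop the affected cell if necessary. The new cells stay in the group.
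5. Stop if a merge occurred or the group is no longer small.
6. Stop if the run has made $2^j$ crossing steps. The wires of these steps form a *proposal*.

The groups left after the last round *survive*. Let $x_j$ be the number of proposals in round $j$, and put $y=\max_j2^jx_j$. The proposals of one round attaining this maximum are *chosen*.

**Teams and Distribute$(B)$.** In line 17, consider the graph whose vertices are the cells of the surviving groups and whose edges are the wires of the crossing steps of line 12. Its degrees are at most $24Z$. Each component with fewer than $\lambda$ cells is a *team*. The other components are partitioned into teams by Lemma 2.1.

A cell is *touched* when it is passed to Visit, joins a group, is modified, or is produced by a chop. A touched cell leaves its team at once. Visit returns the list of the cells touched during the call.

Distribute keeps in each team only the cells with priority in $B$, sorted by priority. To *file* a nonempty team is to record it under the child of $B$ that contains its first priority. After filing all teams, Distribute repeats the following while some team is filed.

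1. Take the leftmost child $B'$ with filed teams. Remove from these teams the set $A$ of cells with priority in $B'$.
2. If $A\ne\emptyset$, call Visit$(B',A)$.
3. File those teams again, if they are nonempty.
4. File each returned cell with priority in $B$ as a new one-cell team.

Children for which no call is made are *skipped*. A filing takes time $O(\lambda)$, by binary search and a search tree on the children.

**Restore.** Each phase returns a *log*. It lists, in order of first occurrence and without repetitions, the gates of $R$, the heads of the phase's steps, and the entries of the logs of its subphases. Each gate outside $R$ is listed with the wire by which it was first reached. The tail of that wire occurs earlier in the log.

Restore first replaces each pack whose block was burst during line 15 by packs for all the current blocks inside it, in the same cell. It then loads the logged gates in order, each time taking for $C$ the cell of the tail of the listed wire. The gates of $R$ need no $C$, since their blocks already have packs. Finally it chops the cells that are too heavy.

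### 3.4. Invariants

**Lemma 3.3.** *Suppose that Explore$(B,A)$ starts with no pending time to the left of $B$, and that $A$ consists of the units holding the tails of all pending wires with time in $B$. Let $u$ be the number of units that ever belong to a group.*

- (a) *Every step uses a wire native to $B$. At the end, every unit with priority in $B$ is in a surviving group.*
- (b) *A proposal of round $j$ has $2^j$ distinct wires. Different proposals of one round have their ends in disjoint sets of gates and, if the units are cells, in disjoint sets of blocks.*
- (c) *There are $O((u+\kappa y)/\lambda)$ surviving groups. The time is $O(\kappa^2u+\kappa^3y)$, apart from loads, chops and non-crossing steps.*
- (d) *If the units are gates, each surviving group has at least $\lambda/2$ gates and is connected by wires fired in the call.*

*Proof.* (a) The first claim follows from Lemma 3.1. A step can lower only the priority of the unit holding the head, and that unit is then in a group. A group is dissolved only when it has no priority in $B$.

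(b) A unit added to a group had no priority in $B$, and a newly loaded gate had no pending outgoing wire with time in $B$. By Lemma 3.1(b), the times of the steps of a run do not decrease. Hence no wire is used twice in a run.

A group that makes a proposal is not dissolved in that round. Any other run that reaches it ends with a merge and makes no proposal. Since Explore only refines blocks, disjointness follows.

(c) Let $k_j$ be the number of small groups before round $j$. A small group after the round either contains two of them or has made a proposal. Thus $k_{j+1}\le k_j/2+x_j$, and by induction

$$2^jk_j\le k_0+2jy.$$

So there are $O(\kappa u+\kappa^2y)$ crossing steps and $O((u+\kappa y)/\lambda)$ small survivors. At most $u/\lambda$ survivors are not small.

A run keeps its units in a heap, so a step costs $O(\kappa)$. Building these heaps, and relabelling the units of running groups, takes time linear in $u$ and the number of steps in each round.

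(d) Groups grow only along fired wires. A proposal of round $j$ has at least $2^{j-1}$ different tails. By the case distinction in (c) and induction, every small group has at least $2^{j-1}$ gates after round $j$. ∎

The blocks at the start of a phase $\varphi$ are its *initial* blocks. Whenever $\varphi$ is current, apart from lines 14–16, every block $X$ lies in an initial block $X_0$. The pack of $X$ is *severed* if $X_0\setminus X$ meets $B_\varphi$.

**Lemma 3.4.** *A call of Phase or Visit for $[a,b)$ starts with no pending time below $a$ and ends with none below $b$. Every call of Explore satisfies the hypotheses of Lemma 3.3. Moreover, the following hold for the current phase $\varphi$ throughout line 10, except in the middle of a step or a restart.*

- (a) *Every member meets $B_\varphi$ and is in the pack of its block. All packs are settled.*
- (b) *The tail of every pending wire with time in $B_\varphi$ is a member.*
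- (c) *Every piece has at least $\lambda/2$ members or contains a severed pack.*

*Proof.* We use induction along the execution.

For (a), each logged gate is an end of a wire native to $B_\varphi$, by Lemma 3.1(c). Every borrowed gate appears in the log and is put back by Restore. Removing gates from a settled pack, or dividing it, leaves settled packs.

Assertion (b) holds after line 9 by Lemma 3.3(a). Afterwards, every gate whose value $U$ changes is a member or is loaded by Restore.

By Lemma 3.3(a), all cells with priority in $B$ are in teams when Distribute$(B)$ starts. Untouched cells keep their priorities, and touched cells are filed again when necessary. So each cell with priority in $B$ is filed under a child no later than the one containing its priority. With (b), this gives the starting conditions of Visit and Explore. It also shows that Distribute$(B)$ leaves no pending time in $B$, which is clear for line 6 as well. By Lemma 3.1(b), earlier pending times never reappear.

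It remains to prove (c). In this argument a borrowed member is counted with the pack of its block. After the loads of line 9, a piece with a nonempty pack contains a whole surviving group, so Lemma 3.3(d) applies. Empty packs come from bursts and are severed. The later changes are as follows.

- A wire with $W(e)\in B_\varphi$ keeps this property. New such wires and new members only enlarge or join pieces.
- A pack created by Load is joined by such a wire to a pack of its cell.
- In a burst, the members may all go to one child. That child then takes the place of the old pack, and the other children are severed. Otherwise all children are severed. A pack below a severed one is also severed.
- A chop divides pieces only into connected parts with at least $\lambda$ packs. These packs are nonempty, since they have incident edges.

Each change preserves (c). ∎

### 3.5. Complexity

Write $y(B)$ for the value of $y$ in line 12 of the visit to $B$. Put

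$$P=\sum_\varphi N(B_\varphi),\qquad Y=\sum_{B\text{ visited}}y(B),\qquad Y^*=\sum_{\text{restarts at }B}y(B).$$

**Lemma 3.5.** *We have $\mathbb E P=O(\lambda N)$, $\mathbb E Y=O(\lambda N)$ and $\mathbb E Y^*=O(N)$. There are at most $P/S$ bursts.*

*Proof.* Fix the buckets. At each depth, the numbers $N(B)$ sum to at most $3N$. Phases are forced at $O(D/\lambda+1)$ depths. Any other bucket starts a phase with probability at most $1/\lambda$. Hence $\mathbb E P=O(\lambda N)$.

Call a chosen proposal at $B$ *good* if, after line 12, the blocks containing the ends of its wires have in total at most $S$ gates that meet $B$. By Lemma 3.3(b), at most $N(B)/S$ chosen proposals are not good. Let $y'(B)$ be the number of wires in the good ones. Then

$$y(B)\le y'(B)+\lambda N(B)/S.\tag{2}$$

While a clump created at $B$ exists, only gates that meet $B$ are loaded. So a clump made from a good proposal never bursts. This gives the bound on bursts.

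A wire cannot be in good proposals at two restarts. Indeed, it would be native to both buckets, so they would be nested. During the inner visit both its ends would lie in the clump of the outer restart, and no step on it could be crossing.

There are at most $2N$ wires, so the sum of $y'(B)$ over the restarts is at most $2N$. By (2), $Y^*\le2N+\lambda P/S$, which has expectation $O(N)$.

Finally, $y'(B)$ is determined before line 13. Conditionally on the past, a restart then follows with probability at least $1/\lambda$. Hence the sum of $y'(B)$ over all visits has expectation at most $2\lambda N$. By (2), $\mathbb E Y\le2\lambda N+3\lambda N(D+1)/S=O(\lambda N)$. ∎

Consider a phase $\varphi$ such that $B_\varphi$ is not a leaf. Its *tree* $T_\varphi$ consists of $B_\varphi$ and all children of the buckets for which $\varphi$ calls Distribute. It has height at most $\lambda$. Its leaves are called *bottom* buckets, and each of them is either skipped or handled by a subphase.

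The *moment* of $B_\varphi$ is the start of line 10. The moment of another bucket of $T_\varphi$ is when Distribute, moving from left to right, is about to visit or skip it.

For an initial block $X_0$ that meets $B_\varphi$, let $w(X_0)$ count the pairs $(X,B)$ in which $B$ is a bottom bucket and $X\subseteq X_0$ is a block at the moment of $B$ that meets $B$. Clearly $w(X_0)\ge1$. Put $g_\varphi=\sum_{X_0}(w(X_0)-1)$.

**Lemma 3.6.** $\sum_\varphi g_\varphi\le3N+2Y^*$.

*Proof.* Let $\beta(B)$ count the blocks that meet a bottom bucket $B$ at its moment. Let $\beta_\varphi$ count the initial blocks that meet $B_\varphi$. Then

$$g_\varphi=\sum_{B\text{ bottom}}\beta(B)-\beta_\varphi.$$

If a bottom bucket $B$ is handled by a subphase $\psi$, then $\beta_\psi\ge\beta(B)-2y(B)$. This is because bursts do not decrease the count, and line 14 unites at most $2y(B)$ blocks.

Sum over $\varphi$. Up to a total of $2Y^*$, the terms $\beta(B)$ cancel, except those for skipped buckets and for leaves of the bucket tree. These buckets are pairwise disjoint, so their terms sum to at most $3N$. ∎

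For $B\in T_\varphi$, let $\gamma(B)$ count the cells of $\varphi$ that meet $B$ at its moment. Let $\Gamma_\varphi$ be the sum of $\gamma(B)$ over the bottom buckets.

**Lemma 3.7.** *We have $\Gamma_\varphi\le6N(B_\varphi)/\lambda+2g_\varphi$. Consequently, $\mathbb E\sum_\varphi\Gamma_\varphi=O(N)$.*

*Proof.* Let a cell meet a bottom bucket $B$ at its moment. Choose a piece $K$ of this cell with a block that meets $B$.

Suppose that some block $X$ of $K$ meets $B$ and lies in an initial block with $w\ge2$. Charge the cell to $(X,B)$. Each pair is charged at most once, and there are at most $2g_\varphi$ such pairs.

Otherwise, every block $X$ of $K$ that meets $B$ lies in an initial block $X_0$ with $w(X_0)=1$. Then every gate of $X_0$ that meets $B_\varphi$ lies in $X$ and meets no bottom bucket other than $B$. In particular, the pack of $X$ is not severed, and all its members meet $B$.

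An edge of $K$ at this pack is native to $B_\varphi$ by Lemma 3.1(c), and hence to $B$. So the neighbouring block meets $B$ too. By connectivity, no pack of $K$ is severed and all members of $K$ meet $B$. By Lemma 3.4(c), there are at least $\lambda/2$ of these members. Thus at most $2N(B)/\lambda$ cells fall under this case.

The numbers $N(B)$ of the bottom buckets sum to at most $3N(B_\varphi)$, which proves the first claim. The second follows from Lemmas 3.5 and 3.6. ∎

Cells never merge. They only grow or are chopped, so each cell descends from a unique cell at any earlier moment. The blocks of the descendants of a cell cover the blocks of that cell.

Let $B$ be an inner bucket of $T_\varphi$, and let $C_0$ be a cell that meets $B$ at its moment. An *incidence* of $C_0$ is a pair $(C,B')$ in which $B'$ is a child of $B$ and $C$ is a descendant of $C_0$ at the moment of $B'$ that meets $B'$. The number $i(C_0)$ of incidences is at least one. Put

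$$h(B)=\sum_{C_0}(i(C_0)-1).$$

Then $0\le h(B)\le\sum_{B'}\gamma(B')-\gamma(B)$, where $B'$ ranges over the children. Telescoping gives

$$\sum_{B\text{ inner}}h(B)\le\Gamma_\varphi,\qquad\gamma(B_\varphi)\le\Gamma_\varphi,\qquad\sum_{B\in T_\varphi}\gamma(B)\le(\lambda+1)\Gamma_\varphi.\tag{3}$$

We also need the following observation.

> (∗) A cell that exists at the moment of $B'$ and is touched during the visit to $B'$ meets $B'$.

Indeed, its first touch has one of three causes: its priority is in $B'$, a step has its head in one of its blocks, or a subphase handles a gate in one of its blocks. In each case that block contains an end of a wire native to $B'$.

**Lemma 3.8.** *If Distribute$(B)$ starts with $t$ teams, it makes at most $t+2h(B)$ filings.*

*Proof.* For a cell $C$ at the time the teams are formed, let $I(C)$ be the set of children of $B$ that it meets.

Consider a filing of an original team, with first cell $C$. This cell is next touched in some child $B'$, at the latest in the child under which the team is filed. By (∗), $B'\in I(C)$. The team is filed again only after the latter child has been handled, so different filings give different children $B'$. Hence the team is filed at most $|\bigcup_CI(C)|$ times.

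As formed, the team is connected by wires native to $B$. Each such wire is native to a child, which both of its end cells meet. Therefore

$$\Big|\bigcup_CI(C)\Big|\le1+\sum_C\max(|I(C)|-1,0).$$

For the cells $C$ descending from one $C_0$, different pairs $(C,B')$ with $B'\in I(C)$ give different incidences of $C_0$. So the original teams are filed at most $t+h(B)$ times in total.

Now let a cell $C$ be filed alone after the visit to a child $B'$, and let $B''$ be the child in which it is next touched. By (∗), $(C,B'')$ is an incidence of its ancestor $C_0$, and $C_0$ also has an incidence at the earlier child $B'$. Different filings give different incidences. So there are at most $h(B)$ such filings. ∎

**Lemma 3.9.** *Loads, bursts, chops, non-crossing steps, logs, and lines 4, 8, 9 and 11 take total time $O(\kappa^3P)$. The same holds for Restore and for collecting the sets $R$. Chops create $O(\kappa^2P/Z)$ cells.*

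*Proof.* A phase loads a gate once as a new member, and at most once more after each subphase that logs it. The log of $\varphi$ has at most $N(B_\varphi)$ entries. So there are $O(P)$ loads. Every non-crossing step causes a load, because packs are settled.

The set $R$ in line 15 is collected from the surviving cells, by repeatedly removing the tail of the earliest pending wire of a cell. This costs $O(\kappa)$ per gate. In line 8 we have $u\le N(B)$ and $y\le2N(B)$, so Lemma 3.3 gives time $O(\kappa^3N(B))$.

To find its block, each gate keeps a stack of its known ancestors in the forest. We pop the deleted ones, and then push parents until a root is reached. This is correct because only roots are deleted.

Such a search is made only for a gate that meets the bucket of the current phase, and hence the buckets of all unfinished phases. Every existing clump was created for one of these phases, and each phase has at most one clump containing the gate. So there are $O(P)$ pushes and pops. Moving a gate to a new pack after a burst causes a pop, so there are $O(P)$ such moves. Each forest vertex keeps a stack of its packs in the unfinished phases, which gives the pack of a block in constant time.

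Bursts are recorded in a chronological list, whose new part is read by Restore. At most $D+1$ phases are unfinished at once, and a burst creates at most $2\lambda$ packs in each. By Lemma 3.5, bursts create $O(\lambda DP/S)=O(\kappa^2P)$ packs.

The weights of the cells therefore grow by $O(\kappa^2P)$ in total. A cell is created with weight at most $3Z$ and chopped at a weight $z>6Z$, so it has grown by at least $z/2$. The chop takes time $O(\kappa z)$ and creates at most $z/Z$ cells.

In line 9 and in Restore, we update heaps only after all the loads, rebuilding those of chopped cells. A single step adds weight $O(\lambda D)\le Z$. So every heap operation is on $O(Z)$ packs and costs $O(\kappa)$. ∎

We can now prove the main result.

**Theorem 3.10.** *Given a finite minimax net over the Gödel structure with $n$ nodes and $m$ positive edges, Algorithm 1 always returns its greatest correct marking. In the model of Section 2.2, with no assumption on the order of the input, its expected time is*

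$$O\big(N(\log N)^{1/3}(\log\log N)^3\big),\qquad N=m+n.$$

*The same bound holds for computing the greatest fixed point of any circuit with $N$ gates, as defined in Section 3.1.*

*Proof.* By Lemma 3.4, no wire is pending after line 2. So $U=\mu$ by Lemma 3.1(a), and the output is correct.

Line 1 takes expected time $O(N)$.

For line 6, keep the pending wires with time in $B$ in a search tree with one vertex for each distinct time. Each wire is fired at most once. If $B$ contains $q$ constants, the time is $O(N(B)(\kappa+\log(q+1)))$. The leaves met by a gate are those containing at most three fixed constants, which do not depend on the sample. The leaf containing a fixed constant has $O(\log N)$ constants in expectation. By Jensen's inequality, all executions of line 6 take expected time $O(\kappa N)$.

Consider a visit to $B$, and let $\nu(B)$ count the cells created by chops in line 12. By (∗), $u\le\gamma(B)+\nu(B)$. Apart from the work counted in Lemma 3.9, exploring, creating and deleting clumps, and forming and sorting teams take time

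$$O\big(\kappa^2(\gamma(B)+\nu(B))+\kappa^3y(B)\big).$$

Here we used Lemma 3.3(c) and the fact that a team has $O(\lambda Z)$ cells.

Without chops, every surviving group would be connected by the wires of crossing steps. A chop into $r$ cells adds at most $r-1$ components. So the number $t$ of teams is at most the number of surviving groups plus $\nu(B)+u/\lambda$. By Lemmas 3.3(c) and 3.8, the filings in line 17 take time

$$O\big(\gamma(B)+\kappa y(B)+\lambda\nu(B)+\lambda h(B)\big).$$

In line 10, at most $\gamma(B_\varphi)$ teams have a priority in $B_\varphi$. The filings there take time $O(\lambda(\gamma(B_\varphi)+h(B_\varphi)))$.

By (∗), a visit to $B$ returns at most $\gamma(B)$ cells besides those created by chops during the visit. Each cell created by a chop is counted in this way by at most $\lambda$ visits.

Now sum these bounds using (3) and Lemma 3.9. The cells created by chops contribute $O(\lambda\kappa^2P/Z)=O(P)$. The time outside lines 1 and 6 is therefore

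$$O\Big(N+\kappa^3P+\kappa^3Y+\kappa^2\lambda\sum_\varphi\Gamma_\varphi\Big).$$

By Lemmas 3.5 and 3.7, its expectation is $O(\lambda\kappa^3N)$. ∎

**Remark 3.11.** When $l$ is small, the algorithm of [11] is faster. Running the two algorithms in alternation attains the smaller of the two bounds, provided that equal values can be grouped in linear time, as they are in [11].

## 4. Two applications

In the *single-source bottleneck path problem*, we are given a directed graph with real edge weights and a source $s$. For every vertex $v$, we seek the minimum, over all paths from $s$ to $v$, of the largest weight on the path.

A *deterministic graphical game* [1] is played by Min and Max on a directed graph whose terminals carry real payoffs. The owner of the current vertex chooses the next edge. An infinite play has payoff $0$.

**Corollary 4.1.** *For a graph with $N$ vertices and edges in total, all single-source bottleneck values can be computed in expected time $O(N(\log N)^{1/3}(\log\log N)^3)$ in the model of Section 2.2. So can the values of all positions of a deterministic graphical game.*

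*Proof.* For paths, use the equations $d(s)=-\infty$ and

$$d(v)=\min_{(u,v)}\max(d(u),w(u,v))\qquad(v\ne s),$$

where an empty minimum is $+\infty$. Iteration from $+\infty$ accounts for longer and longer paths, so the greatest solution consists of the bottleneck values. The equations form a circuit with $O(N)$ gates.

For games, give each terminal with payoff $p$ the constant $\min(p,0)$. Give every other vertex the minimum or maximum of its successors, according to its owner, and take $0$ as the greatest element.

Fix $\theta<0$. Iteration from $0$ brings a vertex $v$ to a value at most $\theta$ exactly when Min can force the play from $v$ to a terminal with payoff at most $\theta$. This holds exactly when $\mathrm{val}(v)\le\theta$. So the greatest solution is $\min(\mathrm{val},0)$. Reversing the order and exchanging the players gives $\max(\mathrm{val},0)$, and the two determine $\mathrm{val}$. Theorem 3.10 applies to all these circuits. ∎

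## 5. Related work

The closest work is [11], discussed in the introduction. Several related problems have been studied in the comparison or comparison-addition model.

- **Bottleneck paths.** Duan, Lyu, Wu and Xie [3] obtained expected time $O(m\sqrt{\log n})$ for the single-source problem. From them we take random thresholds, grouping along spanning trees, and the idea of paying for a binary search when connected items separate. Corollary 4.1 improves their bound on sparse graphs. On dense graphs, Dijkstra's algorithm with Fibonacci heaps, which takes time $O(m+n\log n)$, remains faster.
- **Shortest paths.** Duan, Mao, Mao, Shu and Yin [4] combined a recursive sweep with bounded local searches. Duan, Mao, Shu and Yin [5] reached time $O(n\sqrt{\log n\log\log n})$ on sparse graphs, using searches that stop at a size limit or on contact with an earlier search. Explore combines such searches with Borůvka-style merging. Grishin and Zabokritskiy [9] lowered the exponent of $\log\log n$ to $1/4$, also using table lookups. The method of [5] is extended to shortest hyperpaths in [13].
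- **Games.** Andersson, Hansen, Miltersen and Sørensen [1] compute all values of a deterministic graphical game by sorting the payoffs, and the value of one position in almost linear time. A linear bound for one position was claimed in [2], but Gorbachev [8] gave a counterexample to that algorithm.

Table lookup on small subproblems is a classical technique; see, for example, [7]. If the fuzzy values are machine integers, integer sorting [10] followed by the algorithm of [11] is asymptotically faster than Algorithm 1. Our result concerns values that can only be compared.

The method of [3] does not apply directly to nets. It first finds the interval containing each answer from the intervals containing the inputs, and the residuum prevents this. For example, $(0.42\Rightarrow0.41)=0.41$ and $(0.42\Rightarrow0.43)=1$, although all the arguments lie in $[0.4,0.5)$. This is why Algorithm 1 loads gates on demand and must be able to burst blocks.

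## 6. Conclusions

We have reduced the worst-case time for computing the greatest correct marking of a Gödel minimax net in the comparison model from $O(N\log N)$ to expected $O(N(\log N)^{1/3}(\log\log N)^3)$. The same bound holds for single-source bottleneck paths and for all values of a deterministic graphical game.

The improvement is asymptotic, and we have not implemented the algorithm. We leave open whether the bound can be attained deterministically, and whether unsorted nets can be solved in linear time.

## References

1. D. Andersson, K. A. Hansen, P. B. Miltersen, T. B. Sørensen. Deterministic graphical games revisited. *J. Logic Comput.* 22(2), 165–178.
2. S. Chechik, H. Kaplan, M. Thorup, O. Zamir, U. Zwick. Bottleneck paths and trees and deterministic graphical games. STACS 2016.
3. R. Duan, K. Lyu, H. Wu, Y. Xie. Single-source bottleneck path algorithm faster than sorting for sparse graphs. arXiv:1808.10658.
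4. R. Duan, J. Mao, X. Mao, X. Shu, L. Yin. Breaking the sorting barrier for directed single-source shortest paths. STOC 2025.
5. R. Duan, X. Mao, X. Shu, L. Yin. A faster directed single-source shortest path algorithm. arXiv:2602.07868.
6. G. N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM J. Comput.* 14, 1985.
7. H. N. Gabow, R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *J. Comput. Syst. Sci.* 30, 1985.
8. E. Gorbachev. Bottleneck paths reduce to deterministic graphical games and a counterexample to a claimed linear-time algorithm. arXiv:2608.04279.
9. V. Grishin, A. L. Zabokritskiy. Improved bounds for directed SSSP in sparse and intermediate-density graphs. arXiv:2611.26453.
10. Y. Han, M. Thorup. Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space. FOCS 2002.
11. L. A. Nguyen. Computing markings for fuzzy minimax nets over the Gödel structure. arXiv:2607.15494.
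12. L. A. Nguyen, I. Micić, S. Stanimirović. Fuzzy minimax nets. *IEEE Trans. Fuzzy Syst.* 31, 2023.
13. Breaking the sorting barrier for shortest hyperpaths. arXiv:2612.50160.
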